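# On the EXPTIME-Completeness of Dominance Solvability in Games with Common Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu and Halpern studied games in which nature picks a world and each player, after a private observation, acts once for a common payoff. Finding an optimal joint strategy is NP-hard if each of two players considers at most three worlds possible, and easy if each considers at most two. We show that two worlds are enough to make it EXPTIME-complete to decide whether the normal form of such a game is solvable by iterated strict dominance, or whether it has a unique correlated equilibrium. This holds with two players, a bounded number of actions, and a unique Nash equilibrium. On game trees with $N$ nodes, both problems unconditionally require time $2^{\Omega(N)}$, which matches the cost of writing out the normal form. In the same class, iterated dominance by mixed strategies can take $2^{\Omega(N)}$ rounds.

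## 1 Introduction

A designer who programs agents with a common goal can hand them an optimal joint strategy. If the agents choose their own strategies, the designer needs to know whether their rationality is enough to lead them to the optimum.

Consider, for example, two agents who exchange acknowledgements over an unreliable channel until a message is lost, as in the coordinated attack problem (Halpern and Moses 1990) or the electronic mail game (Rubinstein 1989). Each agent is unsure only whether its last message or the reply was lost. It considers at most two worlds possible, and the worlds form a chain.

Chu and Halpern (2001) proved that deciding whether two players with common payoffs can obtain a given expected payoff is NP-complete, even if each considers at most three worlds possible. They left the case of two worlds open. In that case routine dynamic programming finds the optimum (see Section 2). They also observed that the optimum is both a Nash equilibrium and a correlated equilibrium, and that the normal form of their games can be exponentially larger than the game tree.

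We show that the converse question is provably intractable with two worlds. It is EXPTIME-complete to decide whether the optimum is the *only* correlated equilibrium, or the only joint strategy that survives iterated strict dominance. For trees with $N$ nodes the time required is $2^{\Omega(N)}$, with no complexity assumption. Converting to normal form is therefore optimal, up to the constant in the exponent.

The hard games are chains with a uniform prior and a bounded number of actions. Each has a single Nash equilibrium, which pays 1. Each is either dominance solvable or has a correlated equilibrium that pays almost nothing. The construction gives three further results.

- Iterated strict dominance by mixed strategies can need $2^{\Omega(N)}$ rounds in these games.
- After a small adjustment, the reduction survives arbitrary payoff perturbations of order $1/N$.
- If the two players' payoffs may differ at a *single leaf*, it is EXPTIME-complete to decide whether some correlated equilibrium gives each player at least $r$, still with two possible worlds. Without that leaf, the question is decidable in polynomial time.

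Two worlds are needed for the main result, since both of its problems are easy with one. It also matters that dominance and correlation refer to whole strategies, as they do in the normal form. The interim procedure, which deletes individual actions at individual observations, stops within $N$ rounds.

These results contrast with those for games given in normal form. There, Gilboa and Zemel (1989) showed that uniqueness and payoff thresholds for correlated equilibria are decidable in polynomial time. Iterated strict dominance is also polynomial. Conitzer and Sandholm (2005) showed that iterated dominance by *pure* strategies can take exponentially many rounds in a Bayesian game, and left the case of mixed strategies open. Theorem 3.7 settles that case.

For game trees with unrestricted payoffs, von Stengel and Forges (2008) showed that the threshold problem for normal-form correlated equilibria is NP-hard. Cheval, Horn, Paul, and Shirmohammadi (2025) raised this to PSPACE-hardness when the number of players is part of the input, against an EXPTIME upper bound. Like them, we use side bets to force a mediator to randomize. Here the bets must work when the bettor's winnings are shared with the other player and each bet involves only two worlds. We also simulate a machine by changing a locally constrained word one letter at a time, an idea familiar from reconfiguration problems (Wrochna 2018).

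Section 2 gives the definitions and the easy cases. Section 3 proves the results, and Section 4 concludes.

## 2 Preliminaries

We use the model of Chu and Halpern, with two players. A *game* consists of

- a finite set $W$ of worlds, with a prior $\Pr$;
- finite sets $A_i$ of actions and $O_i$ of observations, for $i=1,2$;
- an observation $\mathrm{obs}(w,i)\in O_i$ for each world and player;
- payoffs $\mathrm{pay}_i(w,a_1,a_2)$.

All numbers are rational, every world has positive probability, and every observation occurs. The game has *common payoffs* if $\mathrm{pay}_1=\mathrm{pay}_2$. It has *uncertainty $d$* if neither player makes the same observation in more than $d$ worlds. Its tree has $N=\Theta(|W||A_1||A_2|)$ nodes.

A *strategy* of player $i$ is a function $O_i\to A_i$. A *belief* is a distribution on the other player's strategies. Expected payoff is a sum over worlds. Hence a strategy is a best response to a belief exactly when, at each observation, its action maximizes the expected contribution of the worlds with that observation. One belief must serve for all observations.

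Let $R_i^0$ be the set of all strategies of player $i$. Let $R_i^{k+1}$ consist of those that no mixed strategy strictly dominates when the opponent is confined to $R_{-i}^k$. By Pearce (1984, Lemma 3), these are exactly the best responses to beliefs on $R_{-i}^k$. The sets decrease to nonempty limits $R_1,R_2$. The game is *dominance solvable* if both limits are singletons.

A *correlated equilibrium* is a distribution $\mu$ on joint strategies such that every strategy $s$ of positive probability is a best response to $\mu(\cdot\mid s)$. A Nash equilibrium is a correlated equilibrium that is a product distribution.

Call a pair $(X_1,X_2)$ of sets of strategies *self-justifying* if each member of $X_i$ is a best response to some belief on $X_{-i}$. The pair $(R_1,R_2)$ is the largest such pair. The strategies used in a correlated equilibrium form a self-justifying pair, so a dominance solvable game has exactly one correlated equilibrium.

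Two cases are easy.

First, a game with uncertainty 1 is a collection of separate matrix games, one for each world. The sets $R_i^k$ are the products of the corresponding sets for these games. Correlated equilibria project to correlated equilibria of the matrix games, and products of the latter are correlated equilibria. With common payoffs each matrix game has a pure equilibrium. Thus uniqueness, like dominance solvability, can be checked world by world in polynomial time.

Second, suppose that the uncertainty is 2 and payoffs are common. The graph with observations as vertices and worlds as edges is a union of paths and cycles. Standard dynamic programming along each component finds an optimal joint strategy in polynomial time. On a cycle, one tries every action at one vertex.

## 3 The EXPTIME-Completeness Result

We consider two problems.

> **SOLV:** Given a two-player game with common payoffs, is it dominance solvable?
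>
> **UNIQ:** Given a two-player game with common payoffs, does it have exactly one correlated equilibrium?

Time is measured on a deterministic multitape Turing machine.

**Theorem 3.1.** *SOLV and UNIQ are EXPTIME-complete. Each is decidable in time $2^{O(N)}$ times a polynomial in the input length. For some $c>0$, neither is decidable in time $O(2^{cN})$.*

*Moreover, there is a constant $K$ such that, for every fixed $0<\varepsilon<1$, both lower bounds hold for distinguishing between the following cases:*

1. *the game is dominance solvable;*
2. *the game has a correlated equilibrium with expected payoff at most $\varepsilon$.*

*This is so for common-payoff games with uncertainty 2, a uniform prior, at most $K$ actions per player, payoffs from a fixed finite subset of $[0,1]$, and a unique Nash equilibrium, whose payoff is 1.*

The idea of the proof is as follows. The observations form a chain, and the players own alternate positions, so a joint strategy is a word. Certain words encode configurations of a machine. A player who knows half of such a word can infer all of the other half, except for one letter. Side bets force the player to believe that this letter may already have been rewritten by the machine's next move, with either outcome of a coin toss. An infinite hierarchy of such beliefs exists exactly when the machine can run forever against every sequence of tosses.

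### 3.1 Sweepers

A *sweeper* has a finite set $Q$ of states, a finite alphabet $\Sigma$, and a tape with $m\ge2$ cells. Each state has a *coin* in $\{0,1\}$. A *label* is a pair in $Q\times\Sigma$. The sweeper repeats a *round* of $2m$ *phases*
$$(1,\mathrm R),\dots,(m,\mathrm R),(m,\mathrm L),\dots,(1,\mathrm L).$$
For each phase $f$ and label $(q,a)$ it has a set $\delta_f(q,a)$ of labels, which may be empty. In each of the two *turning* phases, $(1,\mathrm R)$ and $(m,\mathrm L)$, we require these sets to be pairwise disjoint. (This is used only in Proposition 3.8.)

A *configuration* consists of a state $q$, the tape contents, and the next phase $f=(j,D)$. Suppose cell $j$ holds $a$. A *move* picks $(q',a')\in\delta_f(q,a)$, enters state $q'$, writes $a'$ in cell $j$, and advances the phase. It is a *$b$-move* if $q'$ has coin $b$. A nonempty set of configurations is *safe* if every member has both a 0-move and a 1-move into the set.

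**Lemma 3.2.** *Let $L\in\mathrm{DTIME}(2^{O(n)})$. There are fixed $Q$ and $\Sigma$, and a polynomial-time map from strings $v$ to sweepers with $m=O(|v|+1)$, such that the sweeper has a safe set iff $v\in L$.*

**Proof.** Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$ (Chandra, Kozen, and Stockmeyer 1981). So $L$ is decided by a one-tape alternating machine in linear space. We may assume that every computation path halts and that each nonhalting step offers two transitions, possibly equal. The sweeper stores a configuration of this machine in cells $3,\dots,m-1$, with the machine's state written in the scanned cell. It ignores the other cells.

A state of the sweeper consists of a working part, the coin, and a spare bit. A turning move is possible only when the spare bit is 0. It copies the old coin into the spare bit, takes either value as the new coin, and changes nothing else. All other moves clear the spare bit. This gives the required disjointness.

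The move in phase $(2,\mathrm R)$ is available from every label with either coin. Its coin determines the rest of the round.

- Coin 1 starts a *reset*. The rightward pass writes the machine's initial configuration on $v$, whatever the tape held. This needs only a fixed set of states, because $\delta$ may depend on the phase. The leftward pass leaves the tape alone.
- Coin 0 starts a *simulation step*. On reaching the scanned cell, the sweeper applies a transition. The coin of that move selects the transition if the machine's state is universal, and the choice is free if it is existential. The new machine state is carried one cell to the right at once, or one cell to the left during the return pass. A halting configuration that accepts is left unchanged. At one that rejects, the sweeper has no move.

Wherever the coin plays no role, both values are allowed.

If $v\in L$, start a round with the machine's initial configuration and always make winning existential choices. The configurations reachable in this way form a safe set.

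Conversely, within any safe set we can move to phase $(2,\mathrm R)$ and perform a reset. From there, the set supplies existential choices that avoid rejection against all universal choices. Since every path halts, the machine accepts $v$. ∎

### 3.2 Words

A *letter* is a triple $(t,\lambda,\rho)$, consisting of a *stamp* $t\in\mathbb Z_4$, a left label $\lambda$, and a right label $\rho$. It *faces* right if $t$ is even and left if $t$ is odd. Its *output* is the label on the side it faces. Its *coin* is the coin of the state in its output.

Letters are placed at positions $0,\dots,m$. World $j$, for $1\le j\le m$, lies between positions $j-1$ and $j$ and corresponds to tape cell $j$. Fix an arbitrary label $*$.

A letter $(t,\lambda,\rho)$ at $j-1$ and a letter $(t',\lambda',\rho')$ at $j$ *fit* if they satisfy the boundary conditions below and one of the following:

- **(F1)** $t=t'$ and $\rho=\lambda'$.
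- **(F2)** $t$ is even, $t'=t-1$, and $\rho\in\delta_{(j,\mathrm R)}(q,a)$. Here $a$ is the symbol of $\lambda'$, and $q$ is the state of $\lambda$ (of $\lambda'$ if $j=1$).
- **(F3)** $t$ is even, $t'=t+1$, and $\lambda'\in\delta_{(j,\mathrm L)}(q,a)$. Here $a$ is the symbol of $\rho$, and $q$ is the state of $\rho'$ (of $\rho$ if $j=m$).

The boundary conditions are that $t$ is even and $\lambda=*$ when $j=1$, and that $t'$ is odd and $\rho'=*$ when $j=m$.

A word $x=x_0\cdots x_m$ of letters is *legal* if all adjacent letters fit. Its stamps start even, end odd, and can change only from even to odd. So exactly one world $h$, the *front*, satisfies (F2) or (F3). Of the two ends of the front, the one whose stamp is one greater modulo 4 is *fresh*, and the other is *stale*.

A legal word $x$ encodes a configuration $c(x)$ as follows.

- Cell $j\ne h$ holds the symbol of the label shared in world $j$.
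- The output of the fresh letter gives the state and the symbol in cell $h$.
- The next phase is the one after $(h,\mathrm R)$ in case (F2), and the one after $(h,\mathrm L)$ in case (F3).

A *$b$-successor* of $x$ is a legal word obtained by replacing the stale letter with a letter that has a different stamp and has coin $b$. For example, with $m=3$ the stamps of successive words run
$$0333\to0033\to0003\to0001\to0011\to0111\to2111\to\cdots.$$
A nonempty set of legal words is *safe* if it contains a 0-successor and a 1-successor of each of its members.

**Lemma 3.3.**

*(a) In a successor, the replaced position is fresh. The $b$-successors of $x$ encode exactly the configurations reached from $c(x)$ by a $b$-move.*

*(b) There is a safe set of words iff the sweeper has a safe set.*

**Proof.** Reflecting the word and adding 1 to all stamps interchanges the roles of (F2) and (F3), so we treat only (F2).

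(a) Positions $0,\dots,h-1$ have an even stamp $t$, and the others have stamp $t-1$. Position $h$ is stale. Let $\rho$ be the output of $x_{h-1}$.

If $h<m$, the new letter must have stamp $t$. Then world $h$ must satisfy (F1), and world $h+1$ must satisfy (F2). So the possible new letters are the $(t,\rho,\gamma)$ with $\gamma\in\delta_{(h+1,\mathrm R)}(q,a)$, where $q$ is the state of $c(x)$ and $a$ is its symbol in cell $h+1$.

If $h=m$, the new letter must have the other odd stamp, $t+1$. By (F3), the possible new letters are the $(t+1,\gamma,*)$ with $\gamma\in\delta_{(m,\mathrm L)}(\rho)$.

In both cases the new letter is fresh, and the new word encodes the result of the move that picks $\gamma$.

(b) By (a), the configurations encoded by a safe set of words form a safe set. Also by (a), the words encoding members of a safe set of configurations form a safe set, provided that there is at least one such word. So it suffices to encode any configuration that results from a move.

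Suppose that the move, in phase $(h,\mathrm R)$, picked $\gamma\in\delta_{(h,\mathrm R)}(q,a)$ and left the tape $a_1\cdots a_m$. Use stamp 0 before position $h$ and stamp 3 from there on. Put the label $(q,a_j)$ on both sides of each world $j\ne h$. In world $h$, put $\gamma$ on the left and $(q,a)$ on the right. With $*$ at the two outer ends, this word is legal and encodes the configuration. ∎

Player 1 owns the even positions, and player 2 owns the odd ones. The restriction of a word to one player's positions is a *half* of it.

**Lemma 3.4.** *Let $s$ be a half of a legal word. The other player has a position $p$ with the following properties.*

*(a) The legal words containing $s$ agree outside $p$, and $p$ is an end of the front in each of them. Call such a word **early** if $p$ is stale and **late** if $p$ is fresh.*

*(b) Let $k$ be a position of $s$, with stamp $t$. Every neighbor of $k$ other than $p$ has stamp $t$. If $p$ is a neighbor of $k$, then the letter at $k$ faces $p$, and the stamps at $p$ in early and late words are, respectively:*

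- *$t-1$ and $t+1$, if $p\in\{0,m\}$;*
- *either $t-1$ and $t$, or $t$ and $t+1$, if $0<p<m$. Each alternative holds for one of the two neighbors of $p$.*

*(c) The $b$-successors of an early word are exactly the late words with coin $b$ at $p$. Every predecessor of a late word is early.*

**Proof.** Take a legal word $x$ containing $s$, and let $p$ be the end of its front owned by the other player. Let $y$ be any legal word containing $s$.

Consider another position $j\ne p$ of the other player. It is not an end of the front of $x$, so all its neighbors have the stamp of $x_j$. Then $y_j$ has this stamp too. For $0<j<m$, this is because stamps change only once. For $j=0$ it is because the neighbor's stamp is even, and for $j=m$ because it is odd. Hence (F1) holds in $y$ at the worlds adjoining $j$, which forces $y_j=x_j$. Also, $j$ is not an end of the front of $y$, so $p$ is. This proves (a) and the first claim of (b).

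Positions to the left of $p$ have even stamps, and those to its right have odd stamps, so they face $p$. If $0<p<m$, the two neighbors of $p$ have stamps $u-1$ and $u$ in some order, for some $u$. The word is early if $p$ has stamp $u-1$ and late if it has stamp $u$. If $p\in\{0,m\}$ and its neighbor has stamp $t$, the word is early if $p$ has stamp $t-1$ and late if it has stamp $t+1$. This proves (b).

Part (c) follows from (a), (b), and Lemma 3.3(a). ∎

### 3.3 The game

The game $G$ has the $m$ worlds above, all equally likely. In world $j$, each player observes whichever of the positions $j-1$ and $j$ it owns. Thus $G$ has uncertainty 2.

The actions of each player are the letters, a special action $z$, and twelve *bets* $(t,\kappa)$, where $t\in\mathbb Z_4$ and $\kappa\in\{-,0,1\}$. A bet faces right if $t$ is even and left if $t$ is odd. Fix an integer $M\ge5$. The common payoff in each world is as follows.

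| | letter | bet | $z$ |
|---|---|---|---|
| **letter** | $0$ if they fit, otherwise $-1$ | see below | $0$ |
| **bet** | see below | $0$ | $4$ |
| **$z$** | $0$ | $4$ | $M$ |

Suppose that the bet $(t,\kappa)$ meets a letter with stamp $t'$.

- If the bet faces away from the letter, the payoff is $0$ if $t'=t$, and $-6$ otherwise.
- If it faces the letter and $t'=t+2$, the payoff is $-6$.
- If it faces the letter and $t'\ne t+2$, the payoff is $-1$ unless the bet *wins*. The bet $(t,-)$ wins, with payoff $1$, if $t'=t-1$. The bet $(t,b)$ wins, with payoff $3$, if $t'=t+1$ and the letter has coin $b$.

The unique optimal joint strategy plays $z$ everywhere and earns $M$.

Given a belief, the *score* of an action at a position is the sum of its expected payoffs in the one or two adjoining worlds. A best response maximizes the score at every position.

Let $s$ be a half of a legal word, with $p$ as in Lemma 3.4. A belief is *balanced* for $s$ if the resulting joint strategy is an early word with probability $1/2$ and, for each $b$, a late word with coin $b$ at $p$ with probability $1/4$.

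**Lemma 3.5.** *In $G$, the strategy $s$ is a best response to every belief that is balanced for it.*

**Proof.** Let $k$ be a position of $s$, with stamp $t$. The letter $s_k$ scores 0, as does $z$, and other letters score at most 0. Let $j$ be the neighbor that $s_k$ faces. It exists by the boundary conditions. We bound the score of a bet $(u,\kappa)$ using Lemma 3.4(b).

*Case $u=t$.* The neighbor other than $j$, if there is one, contributes 0. Position $j$ has stamp $t-1$ with probability at most $1/2$. It has stamp $t+1$ and a given coin with probability at most $1/4$. So the score is at most 0.

*Case $u=t\pm1$.* The bet faces away from $j$, and $j$ has stamp $u$ with probability at most $1/2$. So $j$ contributes at most $-3$. The other neighbor contributes at most 3.

*Case $u=t+2$.* If $k$ has a second neighbor, that neighbor contributes $-6$, and $j$ contributes at most 3. Otherwise $k\in\{0,m\}$, so $0<j<m$. Then $j$ has stamp $t=u+2$ with probability at least $1/2$, and the score is at most $-3+3/2$. ∎

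We prove a partial converse for all games near $G$. Put $\eta=1/(400m)$. Call $G'$ *close* to $G$ if it is obtained by changing each payoff of each player by at most $\eta$. Its payoffs need not be common.

**Lemma 3.6.** *Let $G'$ be close to $G$, and let $s$ be a best response in $G'$ to a belief $\nu$.*

*(a) With $\nu$-probability at least $0.99$, every letter played by $s$ meets a fitting letter at every neighboring position.*

*(b) If $s$ is a half of a legal word, then for each $b$, the joint strategy is a late word with coin $b$ at $p$ with positive $\nu$-probability.*

*Consequently, if $(X_1,X_2)$ is self-justifying in $G'$ and one of its strategies plays a letter, then the legal words in $X_1\times X_2$ form a safe set.*

**Proof.** We compute scores in $G$. Changing one action of $s$ raises its score by at most $4\eta=1/(100m)$.

(a) Replacing a letter by $z$ gains 0 against a fitting letter and at least 1 against every other action. So each letter of $s$ has a neighbor that fails to fit it with probability at most $1/(100m)$. Take a union bound over the at most $m$ positions of $s$.

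(b) Let $e$ be the probability of an early word, and let $l_b$ be that of a late word with coin $b$ at $p$. By (a), $e+l_0+l_1\ge0.99$.

By Lemma 3.4(b), some neighbor of $p$ has a stamp $t$ such that the early stamp at $p$ is $t-1$. At that neighbor, the bet $(t,-)$ earns a total of $1$ on early words and $-1$ on late words. On all other outcomes, switching from the letter to the bet loses at most 9 per world, hence at most 18. Therefore
$$2e-1-0.18\le0.01,$$
and $e<0.6$.

Likewise, some neighbor has a stamp $t$ such that the late stamp at $p$ is $t+1$. The bet $(t,b)$ there gives
$$4l_b-1-0.18\le0.01,$$
so $l_b<0.3$ for both $b$. It follows that $l_b>0.99-0.6-0.3>0$.

For the last assertion, suppose that a strategy in the pair plays a letter at position $k$. By (a), its justifying belief contains a strategy with letters at all neighbors of $k$. Repeating this $r$ times gives a strategy in the pair with letters at all its positions within distance $r$ of $k$. Eventually we obtain a strategy consisting of letters only. One more application of (a) gives a legal word in $X_1\times X_2$.

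Now let $x$ be any legal word in $X_1\times X_2$. Let $s$ be the half that does not include its stale position. Then $x$ is early for $s$. Apply (b) to a belief justifying $s$. By Lemma 3.4(c), $x$ has both a 0-successor and a 1-successor in $X_1\times X_2$. ∎

### 3.4 Proof of Theorem 3.1

*Upper bounds.* Player $i$ has at most $|A_i|^{|W|}\le2^N$ strategies. In the normal form, dominance is tested by linear programming, and at most $2^{N+1}$ strategies are ever removed. The correlated equilibria form a polytope, and uniqueness is tested by maximizing and minimizing each coordinate. This gives the stated running time.

For the lower bounds we establish three facts.

*If there is no safe set, every game close to $G$ is dominance solvable.* By Lemmas 3.3(b) and 3.6, no strategy in $R_1$ or $R_2$ plays a letter. In $G$, against a bet or against $z$, the action $z$ earns at least 1 more than any other action. So in a close game, the only best response to a belief on $R_{-i}$ is to play $z$ everywhere.

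*If there is a safe set, $G$ has a correlated equilibrium with payoff 0.* Take a safe set of words. For each member $x$ and each $b$, choose a $b$-successor $f_b(x)$ in the set. Consider the finite Markov chain that applies $f_0$ or $f_1$ with equal probability, and let $\mu$ be a stationary distribution.

Let $s$ be a half with positive probability. By Lemma 3.4(c), a step of the chain ends in a late word for $s$ with coin $b$ at $p$ exactly when it applies $f_b$ to an early word for $s$. Stationarity gives
$$\mu(\text{late for $s$, with coin }b)=\tfrac12\,\mu(\text{early for }s).$$
So $\mu(\cdot\mid s)$ is balanced. By Lemma 3.5, $\mu$ is a correlated equilibrium. It uses only legal words, so it pays 0.

*In either case, $G$ has a unique Nash equilibrium.* Suppose that a Nash equilibrium uses a letter. By Lemma 3.6, the legal words in its support form a safe set. Along a sequence of successors, position 1 is rewritten twice in each round, and its stamp rises by 1 each time. Hence player 2 uses a strategy with stamp 0 at position 1, and another with stamp 2 there. Both are best responses to the same belief.

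A letter with an even stamp at position 1 fits only letters with that stamp at position 0. By Lemma 3.6(a), position 0 therefore has each of the stamps 0 and 2 with probability at least $0.99$, which is impossible. So no letter is used, and both players play $z$ everywhere.

To finish, choose $M$ with $6/(M+6)\le\varepsilon$, and replace each payoff $u$ by $(u+6)/(M+6)$. Payoffs now lie in $[0,1]$. The Nash equilibrium pays 1, and $\mu$ pays at most $\varepsilon$.

By padding, $\mathrm{DTIME}(2^{O(n)})$ contains an EXPTIME-complete language. By the time hierarchy theorem (Hartmanis and Stearns 1965), it also contains a language not decidable in time $O(2^n)$. Apply Lemma 3.2 to the disjoint union $L$ of these two languages.

The number of actions is then a constant, and $N\le C(|v|+1)$ for a constant $C$. The game satisfies case 2 of the theorem if $v\in L$, and case 1 otherwise. An algorithm distinguishing the cases in time $O(2^{N/(2C)})$ would decide $L$ in time $O(2^n)$, so none exists. Both SOLV and UNIQ distinguish the cases. Since EXPTIME is closed under complement, both are EXPTIME-hard. ∎

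### 3.5 Further consequences

The exponential cost is visible in the elimination process itself.

**Theorem 3.7.** *There are arbitrarily large two-player games with common payoffs, uncertainty 2, and a bounded number of actions that are dominance solvable, but only after $2^{\Omega(N)}$ rounds. This holds even though each round removes all strategies strictly dominated by mixed strategies.*

**Proof.** Apply the construction to a deterministic machine that counts to $2^n$ on $O(n)$ cells and then rejects. There is no safe set, so $G$ is dominance solvable. Also $N=O(n)$.

Start from a word encoding the beginning of a round with the machine's initial configuration, and perform resets forever. Some word recurs, so we obtain a cycle $Y_0$ of legal words. Let $Y_r$ consist of the words reachable from $Y_0$ in at most $r$ successor steps. Every word of $Y_r$ has a predecessor in $Y_r$. For $r<2^n$ the machine cannot yet have rejected, so every word of $Y_r$ has a 0-successor and a 1-successor in $Y_{r+1}$.

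We show by induction on $k\le2^n$ that $Y_{2^n-k}\subseteq R_1^k\times R_2^k$. This is clear for $k=0$. For $k\ge1$, put $r=2^n-k$, and let $s$ be a half of some $x\in Y_r$. By Lemma 3.4, either $x$ or its predecessor in $Y_r$ is early for $s$. Put probability $1/2$ on that early word, and $1/4$ each on a 0-successor and a 1-successor of it. This belief is balanced, and all three words lie in $Y_{r+1}$. By the induction hypothesis and Lemma 3.5, $s$ survives round $k$.

Hence the words of $Y_0$ survive $2^n$ rounds. ∎

In $G$ itself, $z$ weakly dominates every letter, so $\mu$ relies on ties. The hardness does not depend on them.

**Proposition 3.8.** *Obtain $G^+$ from $G$ by raising the payoff of fitting letters from $0$ to $\eta/2$. Obtain $G'$ from $G^+$ by changing each payoff of each player by at most $\eta/5$. If the sweeper has no safe set, then $G'$ is dominance solvable. Otherwise $\mu$ is a correlated equilibrium of $G'$ in which every recommended strategy is the unique best response.*

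**Proof.** The first claim holds because $G'$ is close to $G$.

For the second, fix a half $s$ and a balanced belief. We first show that any letter $\ell\ne s_k$ at a position $k$ of $s$ fails to fit some neighbor with probability at least $1/2$. Apply Lemma 3.4(a) to the opponent's half. It shows that substituting $\ell$ into a legal word can preserve legality only if $k$ is an end of the front.

If $0<p<m$, the fronts of early and late words have only the end $p$ in common, and the claim follows.

If $p=m$, only $k=m-1$ needs attention. Let $t$ be the stamp of $s_k$, and suppose that $\ell$ fits into some late word. If $\ell$ had stamp $t$, then (F1) would determine its left label, and disjointness in the turning phase would determine its right label. That would give $\ell=s_k$. So $\ell$ has stamp $t+1$, and it fits into no early word. The case $p=0$ is symmetric.

Now let $n_k\in\{1,2\}$ be the number of worlds adjoining $k$. In $G'$, the letter $s_k$ scores at least $0.3\,n_k\eta$. By Lemma 3.5, bets and $z$ score at most $0.2\,n_k\eta$. Other letters score at most $-1/2+2\eta<0$. ∎

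Finally, we return to payoff thresholds. With common payoffs, some correlated equilibrium gives each player at least $r$ iff the optimal joint strategy does. With uncertainty 2, this can be checked in polynomial time. One exceptional leaf is enough to make the question intractable.

**Corollary 3.9.** *Consider two-player games with uncertainty 2 and at most $K$ actions per player, in which the players' payoffs agree at all leaves but one. It is EXPTIME-complete to decide whether some correlated equilibrium gives each player an expected payoff of at least 0.*

**Proof.** Linear programming on the normal form gives membership in EXPTIME.

For hardness, take $G$ with $M=5$. Add a position $-1$, owned by player 2, and a world 0 between positions $-1$ and $0$. Give this world probability $1/2$, and halve the other probabilities. In world 0, both players get $-7$ if the action at position $-1$ is not $z$. Otherwise both get 0, with one exception: at the leaf $(z,z)$, player 2 gets $-6$.

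The action $z$ is strictly dominant at position $-1$. Given that action, player 1's payoff in world 0 is constant. So the correlated equilibria are exactly those of $G$, extended by $z$ at position $-1$.

If there is a safe set, $\mu$ gives both players 0. If there is none, the only correlated equilibrium gives player 2 the payoff $(5-6)/2<0$. ∎

## 4 Conclusion

When two players with common payoffs each consider at most two worlds possible, an optimal joint strategy is easy to find. Deciding whether iterated strict dominance or correlated equilibrium in the normal form singles it out takes exponential time. With one possible world, both questions are easy. For these questions, the exponential cost of the normal form noted by Chu and Halpern cannot be avoided.

The number of actions in our games is a large constant, and we have not tried to reduce it. We do not know the least number for which Theorem 3.1 holds. Nor do we know whether hardness with two possible worlds can withstand perturbations whose size is independent of $N$.

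## References

Chandra, A. K., D. C. Kozen, and L. J. Stockmeyer (1981). Alternation. *Journal of the ACM 28*, 114–133.

Cheval, V., F. Horn, S. Paul, and M. Shirmohammadi (2025). On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

Chu, F. and J. Y. Halpern (2001). On the NP-completeness of finding an optimal strategy in games with common payoffs. *International Journal of Game Theory 30*, 99–106. arXiv:cs/0103019.

Conitzer, V. and T. Sandholm (2005). Complexity of (iterated) dominance. In *Proc. 6th ACM Conference on Electronic Commerce*, 88–97.

Gilboa, I. and E. Zemel (1989). Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior 1*, 80–93.

Halpern, J. Y. and Y. Moses (1990). Knowledge and common knowledge in a distributed environment. *Journal of the ACM 37*, 549–587.

Hartmanis, J. and R. E. Stearns (1965). On the computational complexity of algorithms. *Transactions of the AMS 117*, 285–306.

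Pearce, D. G. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica 52*, 1029–1050.

Rubinstein, A. (1989). The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review 79*, 385–391.

von Stengel, B. and F. Forges (2008). Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research 33*, 1002–1022.

Wrochna, M. (2018). Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences 93*, 1–10.
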